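# Fresh Multiple Access with Ternary Feedback: The Infinite-Population Capacity Is the Exact Threshold for Scalability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the loads at which a reservation-based network can keep information fresh as its number of nodes $M$ grows. The nodes generate independent Poisson updates at equal rates, with total rate $\lambda$. A reservation slot has length one and a data packet has length $c$. Feedback is ternary, successful reservation signals are read by all nodes, and nodes with empty buffers stay silent. Access rules are otherwise arbitrary, and may depend on identities and on the age of incorrect information (AoII). Let $C$ be the capacity of the same reservation channel with an infinite Poisson population. We prove that $\lambda_c=C/(1+cC)$ is an exact threshold. Below it, the optimal average peak AoII with lossless buffers is $O(1)$, and the optimal average AoII is $O(1/M)$. At it, both are $o(M)$. Above it, both are $\Omega(M)$. The main step shows that the capacity for identified nodes, each active with probability $p$, tends to $C$ as $p\to0$, with no restriction on block length or adaptivity. The proof does not require the value of $C$, which is unknown.

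## I. Introduction

In real-time monitoring, many devices report occasional changes of state over one channel. The age of incorrect information (AoII) [2] measures how long such a change goes unreported. A basic design question is whether this time can stay small as devices are added.

Hui, Wei and Chen [1] describe multiple access protocols by three stages: trigger, reservation and transmission. They evaluate polling, Aloha and tree splitting in this framework, and pass to infinite-node or mean-field models when the network is large. Their numerical results suggest that some schemes keep the peak AoII bounded as the network grows, while others do not. They leave AoII-dependent access for future work. This raises two questions. Up to what load can any protocol be scalable? Does an infinite-node model give the right answer?

One direction is classical. A finite network can imitate an infinite one by treating each packet as a separate node [5]. The converse is harder, because a finite network has identities. It can poll, and two nodes never share an identity. An infinite population can imitate this by drawing identities at random, but two packets draw the same one after about $\sqrt M$ arrivals. They then produce a collision where the protocol should have seen a success. One wrong answer may spoil the rest of an adaptive protocol. This comparison therefore leaves room for protocols that exceed the infinite-population capacity with a delay such as $M^{2/3}$ or $M/\log M$.

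We show that no such protocol exists in the ternary-feedback model of Section III. The contributions are as follows.

1. We identify the exact scalability threshold for both metrics of [1]. Above it, every admissible protocol leaves a positive fraction of the nodes backlogged, and polling is order-optimal whenever the metric can be finite.
2. We prove that the capacity of a Bernoulli$(p)$ population converges to the Poisson capacity. Identities save at most $O((\ln(1/p))^{-1/3})$ slots per packet, uniformly in the population size.
3. To do so, we make an arbitrary conflict resolution algorithm tolerate rare false collisions at vanishing relative cost. A false collision is explained by a virtual packet whose location is decided later. The algorithm then sees exactly the input distribution for which it was designed.

Section II reviews related work. Section III gives the model and the theorems. Section IV compares finite and infinite populations. Sections V and VI prove the converse and the achievability results, and Section VII concludes.

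## II. Related Work

Tree algorithms [3], [4] stabilize an infinite Poisson population under ternary feedback, and first-come-first-serve splitting attains throughput $0.487$ [5]. Pippenger [6] bounded the capacity by counting feedback sequences. Step 2 of our Lemma 2 adapts that idea. Later upper bounds include $0.568$ [8].

The closest earlier work is by Molle [7]. He bounded the Poisson capacity through finite Bernoulli populations, which are easier to resolve. Such populations were also studied through group testing [9]. Theorem 2 supplies the reverse comparison as $p\to0$. To our knowledge, it has not been proved before for unrestricted algorithms.

For finite networks, constant expected delay is achievable at small loads [11]. Long delays are unavoidable at large loads for a class of protocols that includes backoff [10]. Ouyang and Teneketzis [12] achieve delay at most $2M/(1-\lambda)$ for Bernoulli arrivals at every load $\lambda<1$. These results do not locate the load at which linear delay becomes necessary.

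Freshness under random access is studied in [13] for the age of information and in [14], [15] for AoII. Lemma 2 has the same aim as interactive coding [16], which corrects errors by checking and rewinding. Here, checking each collision would cost a constant fraction of the throughput, so a different method is needed.

## III. System Model

### A. Protocols and Metrics

There are $M$ initially empty nodes. Each generates updates as an independent Poisson process of rate $\lambda/M$. The total bandwidth is one. A reservation slot consumes one unit of time–bandwidth, and a data packet consumes $c\ge0$ units. As in [1], $c=0$ represents reservation-free access.

The nodes share a public history and a random seed independent of the arrivals. A protocol is *admissible* if its rules are measurable and satisfy the following conditions.

* **(A1)** At the start of a reservation slot, each node chooses whether to signal, and with what message. The choice depends on its own past arrivals, the public history and the seed. A node with an empty buffer does not signal.
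* **(A2)** The outcome of a slot becomes public at its end. It is "idle" if no node signals and "collision" if several do. Otherwise it is the identity and message of the single sender.
* **(A3)** A node *holds a reservation* if a signal that it has sent since its buffer was last empty has succeeded. Only such nodes send data. They may also publish any of their own information free of charge. Nothing else enters the public history.
* **(A4)** The public history and the seed determine the timing and bandwidth of all transmissions. If $r$ slots and $d$ data packets lie entirely in an interval of length $w$, then $r+cd\le w$.

These conditions allow polling, splitting, trigger thresholds, piggybacking, AoII-dependent access, and time, frequency or dynamic multiplexing. They exclude exact knowledge of the number of contenders, which part of [1] assumes.

We consider both scenarios of [1].

* With *lossless buffers*, every update must be delivered. Following [1], the average peak AoII $\ell$ is the time-average expected number of stored packets divided by $\lambda$, that is, the mean delay.
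* With *freshest-only buffers*, a node stores only its latest update. An update is *pending* until it or a later update of that node is delivered. The AoII of a node is the age of its oldest pending update, or zero if its buffer is empty. The average AoII $\bar\Delta$ is its expectation averaged over nodes and time.

Time averages are upper limits. Let $\ell^*_M$ and $\bar\Delta^*_M$ be the infima over admissible protocols.

### B. Two Conflict Resolution Problems

A *query* to a finite set $X$ is a set $Q$. The answer is "idle" if $X\cap Q$ is empty and "collision" if $|X\cap Q|\ge2$. If $X\cap Q$ has one element, that element is *returned*. An adaptive, possibly randomized algorithm *resolves* $X$ if it almost surely stops with every element returned.

In the *Poisson problem*, $X$ consists of a Poisson$(x)$ number of independent uniform labels in $[0,1]$, and queries are Borel sets. Let $T_P(x)$ be the infimum of the expected number of queries.

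In the *Bernoulli problem*, there are $N$ *cells*. Each is *active* independently with probability $p$, and $X$ is the set of active cells. Let $T_B(N,p)$ be the corresponding infimum. Define

$$C=\sup_{x>0}\frac{x}{T_P(x)},\qquad C(p)=\sup_{N\ge1}\frac{Np}{T_B(N,p)} .$$

We repeatedly use the tree algorithm [3], [4]. It queries a set and, after each collision, splits the colliding elements by fresh fair bits. Its expected cost on $j$ elements satisfies $L_0=L_1=1$ and $L_j=1+2^{1-j}\sum_i\binom ji L_i$ for $j\ge2$. Induction gives $L_j\le3j-1$ for $j\ge2$, so

$$L_j\le1+3j\qquad(j\ge0).\tag{1}$$

Hence $1/3\le C\le1$. Since $T_P$ is subadditive and locally bounded, $x/T_P(x)\to C$ as $x\to\infty$.

Splitting gives $C\ge0.487$ [5]. A success returns its label here, in accordance with (A2). The classical capacity is often defined without this information, and we do not claim that the two definitions agree.

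### C. Main Results

**Theorem 1.** *Fix $c\ge0$ and $\lambda>0$, and let $\lambda_c=1/(c+1/C)$. For admissible protocols, the following hold as $M\to\infty$.*

1. *If $\lambda<\lambda_c$, then $\ell_M^*=O(1)$ and $\bar\Delta_M^*=O(1/M)$.*
2. *If $\lambda=\lambda_c$, then $\ell_M^*=o(M)$ and $\bar\Delta_M^*=o(M)$.*
3. *If $\lambda>\lambda_c$, there is $\beta=\beta(\lambda,c)>0$ such that, for all large $M$,*
$$\ell_M^*\ge\frac{\beta M}{\lambda},\qquad \bar\Delta_M^*\ge\frac{\beta^2M}{4\lambda}.$$
*Moreover $\bar\Delta_M^*=\Theta(M)$, and $\ell_M^*=\Theta(M)$ if $\lambda c<1$.*

Thus, except possibly at $\lambda_c$, no growth rate strictly between bounded and linear is optimal. The converse rests on the following result.

**Theorem 2.** *For every integer $u\ge2$, every $0<p\le e^{-8u^3}$ and every $N$,*

$$T_B(N,p)\ge Np\left(\frac1C-\frac{100}{u}\right).$$

*Moreover, $\lim_{p\to0}C(p)=C$.*

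## IV. From Finite to Infinite Populations

Fix $u,p,N$ as in Theorem 2. Put $n=Np$ and $q=-\ln(1-p)$, so that $p\le q\le p+p^2$. Define

$$k=2u^2,\qquad \xi=\frac1{2u^3},\qquad h=\left\lfloor\frac{\xi e^{-u-1}}p\right\rfloor,\qquad \eta=1-(1-p)^h .$$

Then $h\ge1$, and $ph\ge\eta\ge ph/2\ge\xi e^{-u-1}/4\ge e^{-4u}$. Consequently,

$$pe^{u+1}\le\xi/h\le1,\qquad \eta\le1/u,\qquad \eta^k\ge p.\tag{2}$$

We use intermediate algorithms for the Bernoulli problem, called *procedures*. They have two operations. An ASK is an ordinary query. A CLEAR returns all active cells of a specified set. A procedure resolves $X$ if every active cell is returned by one of these operations. It is *$k$-limited* if no cell belongs to more than $k$ ASKs.

A procedure has *cost $(T,H)$* if:

* its expected number of ASKs is at most $T$;
* its expected number of CLEARs, plus the expected number of distinct cells that they return, is at most $H$.

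Under *erasures*, an ASK containing exactly one active cell is reported as a collision with probability $\eta$, independently of the past. CLEAR remains exact.

### A. Limiting the Number of Attempts

**Lemma 1.** *If an algorithm resolves the Bernoulli problem with $T$ expected queries, then a $k$-limited procedure resolves it with cost $\big(T,\ 1+(n+3T)/u\big)$.*

*Proof.* Select each cell independently with probability $1/u$, and CLEAR the selected cells. Then run the algorithm without telling it the selection.

If its query contains two selected active cells, answer "collision" without an ASK. Otherwise ASK the uncleared cells of the query. The reply and the values of the cleared cells determine the correct answer.

After every $u^2$ ASKs, CLEAR all uncleared cells that have belonged to at least $u^2$ ASKs. The resulting procedure is $k$-limited and resolves $X$.

Given $X$ and the algorithm's coins, its queries do not depend on the selection. A query with $j$ active cells contributes, in expectation, at most

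$$j\,\mathbb P\{\mathrm{Bin}(j,1/u)\le1\}\le je^{-j/u}+\frac{j^2}{u}e^{-(j-1)/u}\le2u$$

appearances of active cells in ASKs. The periodic CLEARs therefore return at most $2uT/u^2$ cells in expectation, and their expected number is at most $T/u^2$. The first CLEAR contributes $1+n/u$. ∎

### B. Explaining Erasures by Virtual Cells

**Lemma 2.** *Suppose a $k$-limited procedure $\mathcal A$ resolves the Bernoulli problem without erasures, with cost $(T,H)$. Then a $k$-limited procedure resolves it under erasures, with cost $\big(T,\ H+2+(n+7T)/u\big)$.*

The new procedure invents the values of a small fraction of the cells. An erased ASK is explained by an invented active cell inside it. That cell is placed in the part of the ASK that $\mathcal A$ examines last. By the time it is needed, the procedure usually knows whether the collision was real.

*Proof.* We may fix the coins of $\mathcal A$, since all bounds below are affine in $T$ and $H$.

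*Step 1: A reference run.* Give each cell an independent mark. It equals each of $1,\dots,k$ with probability $\xi$, and equals $0$ otherwise. Cells with mark $0$ are *real*. The others are *virtual*, which has probability $k\xi=1/u$.

Let $X'$ be a Bernoulli$(p)$ set independent of the marks, and run $\mathcal A$ on $X'$ without erasures. Maintain a set $U$ of *unexamined* cells, initially all cells. At the $t$-th ASK, define:

* $Q_t$, the intersection of the asked set with $U$;
* $r_t$, the number of real cells of $X'$ in $Q_t$;
* the *slice* $S_t$, consisting of the cells of $Q_t$ whose mark is $j\ge1$ and for which this is the $j$-th ASK containing them.

The slices are disjoint. Call the ASK *covered* if

$$r_t\ge2,\qquad\text{or}\qquad r_t=1\ \text{ and }\ X'\cap S_t\ne\emptyset .$$

A covered ASK has answer "collision" and leaves $U$ unchanged. Any other ASK is *open*, and its cells are *examined*, meaning removed from $U$. The cells of every CLEAR are also examined. Thus the answer to an open ASK or a CLEAR is a function of the values of examined cells.

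Consider $Q_t\cap U$ just before ASK $t$, and after each removal from then on. Let $R_t$ be the first of these sets that contains fewer than $h$ cells of $S_t$. If there is none, let $R_t=\emptyset$. Put $Z=\bigcup_tR_t$.

*Step 2: Few active cells lie in $Z$.* We claim that

$$\mathbb E|X'\cap Z|\le(3T+1)/u.\tag{3}$$

First condition on $X'$ and on the marks of its active cells. This fixes the run, including which ASKs are covered and when cells are examined. Since $\mathcal A$ is $k$-limited, each inactive cell of $Q_t$ belongs to $S_t$ independently with probability $\xi$.

List the inactive cells of $Q_t$ in reverse order of examination, with never-examined cells first. Those in $R_t$ form an initial segment containing fewer than $h$ cells of $S_t$. Its expected length is at most $h/\xi$. Summing over $t$ gives

$$\mathbb E|Z\setminus X'|\le hT/\xi.\tag{4}$$

Now condition instead on all the marks. For a finite binary word $\sigma$, define a *replay* in which $\sigma_t$ dictates whether ASK $t$ is covered. A covered ASK receives "collision" regardless of $X'$. Open ASKs and CLEARs are examined and answered truthfully. Stop if $\mathcal A$ halts, if it requests more than $|\sigma|$ ASKs, or if the answers are consistent with no input. Define $Z$ by the same rule as before, and put

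$$F=(u+1)|X'\cap Z|-pe^{u+1}|Z| .$$

In a replay, every choice depends only on $\sigma$, the marks and the values of examined cells. A cell enters $Z$ only while it is unexamined. Expose each cell when it is first examined or first enters $Z$. Each cell entering $Z$ is then a fresh Bernoulli$(p)$ variable. It multiplies $e^F$ by a factor of conditional mean

$$(1-p+pe^{u+1})\exp(-pe^{u+1})\le1 .$$

Hence $\mathbb E e^F\le1$ in every replay.

The reference run coincides with the replay along its own word $\Sigma$, and $\mathbb E|\Sigma|\le T$. For the reference run, therefore,

$$\mathbb E\big[4^{-|\Sigma|}e^F\big]\le\sum_\sigma4^{-|\sigma|}=2 .$$

Jensen's inequality gives $\mathbb EF\le T\ln4+\ln2$. By (2),

$$F\ge u|X'\cap Z|-(\xi/h)|Z\setminus X'| .$$

Together with (4), this proves (3).

*Step 3: Deferring the virtual values.* The reference run can be generated in a second way. When $S_t$ is formed, draw a *tape* of $|S_t|$ independent Bernoulli$(p)$ bits. Whenever cells of $S_t$ are examined, assign them the next unread bits of this tape, in order of cell index. An examined virtual cell that belongs to no slice receives a fresh bit. At the end, assign all remaining values in the same manner. The event $X'\cap S_t\ne\emptyset$ is now the event that tape $t$ is nonzero.

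This gives the same joint law of the marks, $X'$ and the run. To see this, fix the marks and the real values. In either construction, reveal the number of active cells of a slice when it is formed, and the value of a virtual cell when it is examined. These data determine the run.

A new slice consists of cells about which nothing has been revealed, so its count is binomial. Given the revealed data, values within each slice are obtained by sampling without replacement, independently across slices. All other unexamined virtual cells are independent Bernoulli$(p)$. The two constructions thus have the same transition probabilities.

*Step 4: The new procedure.* Draw the marks and CLEAR the virtual cells. Their true values play no further role. Then generate the run of Step 3, with $X'=X$ on the real cells, as follows.

At a CLEAR of $\mathcal A$, CLEAR the real cells of its set. At ASK $t$, ASK the real cells of $Q_t$.

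If $|S_t|<h$, draw tape $t$ privately. Otherwise, call its last $h$ bits the *tail*, and draw the other bits privately. Define

$$e_t=\begin{cases}\text{the indicator that this ASK is erased},&r_t=1,\\ \text{a private Bernoulli}(\eta)\text{ coin},&r_t\ne1.\end{cases}$$

If $e_t=0$, the tail is zero. If $e_t=1$, it is a private sample of $h$ Bernoulli$(p)$ bits conditioned to be nonzero.

Given $X$ and the past, $e_t$ is Bernoulli$(\eta)$ in both cases. Since $\eta=1-(1-p)^h$, the tape has exactly the law required in Step 3.

We must check that the procedure can follow this run, although it may not know $e_t$. It maintains the invariant that every active real cell outside $U$ has been returned.

To *inspect* $t$ means to CLEAR the real cells of $R_t$, unless two active real cells of $Q_t$ have already been returned. If this is done when $R_t$ is formed, the invariant shows that it determines whether $r_t\ge2$. There are three cases at ASK $t$.

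* **The reply is not "collision".** The procedure knows $r_t$ and the whole tape, so it knows whether the ASK is covered. Any active real cell of $Q_t$ has been returned.
* **The reply is "collision" and $|S_t|<h$.** Here $R_t=Q_t$. The procedure inspects $t$ at once and learns whether the ASK is covered. If it is open, its active real cell has been returned.
* **The reply is "collision" and $|S_t|\ge h$.** Either $r_t\ge2$, or $r_t=1$ and the tail is nonzero. The ASK is covered in both cases, so the run continues without knowledge of $e_t$. A tail bit is first needed when a removal leaves fewer than $h$ cells of $S_t$ in $U$. This is exactly when $R_t$ is formed, and the procedure then inspects $t$. If $r_t=1$, it concludes that $e_t=1$. Otherwise it uses its private coin.

In every case, active real cells are returned before they leave $U$, so the invariant holds. Since $\mathcal A$ resolves $X'$, every cell of $X'$ eventually leaves $U$. Hence the new procedure resolves $X$. It is $k$-limited and makes one ASK for each ASK of $\mathcal A$.

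*Step 5: The cost.* The initial CLEAR contributes $1+n/u$, and the CLEARs of $\mathcal A$ contribute at most $H$.

Inspections return only cells of $X'\cap Z$. If inspection $t$ performs a CLEAR, then either ASK $t$ was erased or the CLEAR returns a cell not returned before. By (2) and (3), inspections contribute at most

$$\eta T+2\,\mathbb E|X'\cap Z|\le(7T+2)/u .$$

Adding these terms and using $u\ge2$ proves the lemma. ∎

### C. Treating Shared Identities as Erasures

**Lemma 3.** *If a $k$-limited procedure resolves the Bernoulli problem under erasures with cost $(T,H)$, then $T_P(Nq)\le T+3H+3np$.*

*Proof.* Read each uniform label as a uniform cell index followed by independent fair bits. The cell counts are independent Poisson$(q)$ variables. Call a cell active if it is occupied, which has probability $p$.

An active cell contains several points with conditional probability

$$\gamma=1-q(1-p)/p\le p\le\eta^k .$$

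Let $\mu$ be the law of $k$ independent Bernoulli$(\eta)$ bits, and let $\delta$ be the point mass at the all-ones string. Then $\nu=(\mu-\gamma\delta)/(1-\gamma)$ is a probability distribution.

Assign the all-ones string to each cell with several points. Assign an independent sample of $\nu$ to each cell with one point. Given the set of active cells, their strings are independent with law $\mu$.

Declare the $j$-th ASK in which a cell is the only active cell to be erased exactly when bit $j$ of its string is one. Since $j\le k$, this is precisely the erasure model.

One Poisson query, containing all labels in the asked cells, implements such an ASK.

* If the answer is "idle", pass it on.
* If it is "collision", pass it on. Either two cells are active, or the only active cell has several points and the ASK is erased.
* If a label is returned, its cell has exactly one point. The algorithm has seen every earlier ASK in which this cell was the only active one, so it knows $j$. It draws the cell's string on the first such occasion, and replies according to bit $j$.

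Implement a CLEAR by the tree algorithm on the points of its cells that have not yet been returned. Their fair bits have not been used, so (1) applies.

Each point takes part in at most one tree run. The number of points taking part is at most the number of distinct cells returned by CLEARs, plus the number of points in excess of one per occupied cell. The latter has mean $N(q-p)\le np$. The expected number of queries is therefore at most $T+3H+3np$.

A cell with several points can be returned only by a CLEAR, which returns all its points. Hence the Poisson problem is resolved. ∎

### D. Proof of Theorem 2

Take a Bernoulli algorithm with $T$ expected queries. Lemmas 1 and 2 give a $k$-limited procedure under erasures with cost $\big(T,\ 3+(2n+10T)/u\big)$. Since $3p\le1/u$, Lemma 3 yields

$$\frac nC\le\frac{Nq}C\le T_P(Nq)\le T+\frac{30T+7n}{u}+9.\tag{5}$$

If $T\le n/C$, then $T\le3n$, and (5) gives $T\ge n/C-97n/u-9$. This inequality also holds if $T>n/C$.

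Apply it to $jN$ cells, use $T_B(jN,p)\le jT_B(N,p)$, and let $j\to\infty$. This removes the constant $9$ and proves the stated bound. In particular, $\limsup_{p\to0}C(p)\le C$.

The other direction is the classical comparison [7]. For each cell, draw in advance the Poisson points that it would contain if active. To answer a Poisson query, query the cells having such a point in it. The reply determines the Poisson answer. Hence $T_B(N,p)\le T_P(Nq)$, and letting $N\to\infty$ gives $C(p)\ge(p/q)C$. ∎

The Poisson algorithm constructed above acts only on the cell index of a returned label. Returning labels to finite precision therefore suffices to approach $C$.

## V. Freshness Above the Threshold

Let $\lambda>\lambda_c$, and set

$$g=c+\frac1C-\frac1\lambda,\qquad u=\left\lceil\frac{2(c+103)}g\right\rceil,\qquad p=e^{-8u^3},\qquad \beta=\frac{gp}{8(c+3)} .$$

Since $0<g<c+3$, we have $u\ge2$. Put $n=Mp$ and $w=qM/\lambda$, where $q=-\ln(1-p)$. Let $B(t)$ be the number of nodes with nonempty buffers.

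**Proposition 1.** *If $M\ge8/(gp)$, every admissible protocol, in either buffer scenario, satisfies*

$$\mathbb EB(s)+\mathbb EB(s+w)\ge2\beta M\qquad\text{for all }s\ge0 .$$

*Proof.* Condition on the seed and all arrivals up to time $s$. Let $I$ be the set of nonempty nodes at $s$. Let $X$ be the set of nodes with an arrival in $(s,s+w]$. It is a Bernoulli$(p)$ set, and we use the protocol to resolve it.

The algorithm draws, for each node, an arrival pattern in the window conditioned to be nonempty. Assigning these patterns to the nodes of $X$, and no arrivals to the others, gives the correct arrival law. The algorithm has three phases.

First, it runs the tree algorithm on $I$, at expected cost at most $1+3pB(s)$. Call a node *known* if it belongs to $I$ or has been returned by a query. The algorithm can compute every action of a known node.

Second, it simulates the protocol until $s+w$. Signals in slots that started by time $s$ are fixed by the conditioning. At the end of any other slot, it queries the unknown nodes that would have signalled in that slot if active.

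By (A1), unknown inactive nodes are silent. The answer and the actions of known nodes therefore determine the slot's outcome. Unknown nodes hold no reservation, so by (A3) they affect the public history in no other way. The simulation is thus exact.

Each node of $X\setminus I$ that is empty at $s+w$ has sent a data packet entirely within the window. By (A4), the second phase uses at most

$$w-c\big(|X\setminus I|-B(s+w)\big)$$

queries.

Third, the algorithm runs the tree algorithm on the nodes still unknown. The active ones are nonempty at $s+w$, so the conditional expected cost is at most $1+3B(s+w)$.

This resolves $X$. Apply Theorem 2 and average over the conditioning:

$$n\left(\frac1C-\frac{100}u\right)\le w-cn+(c+3)\big(p\,\mathbb EB(s)+\mathbb EB(s+w)\big)+2 .$$

Now $w\le(1+p)n/\lambda$. Since $p\le1/u$ and $1/\lambda<c+3$, we also have $100/u+p/\lambda\le g/2$. It follows that

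$$(c+3)\big(\mathbb EB(s)+\mathbb EB(s+w)\big)\ge gn/2-2\ge gn/4 .\qquad∎$$

Averaging over $s$ shows that the time average of $\mathbb EB(t)$ is at least $\beta M$. With lossless buffers, this gives $\ell\ge\beta M/\lambda$.

With freshest-only buffers, a nonempty node with no arrival in the last $x$ time units has AoII at least $x$. The expected number of nodes with such an arrival is at most $\lambda x$. Hence

$$\bar\Delta\ge x(\beta M-\lambda x)/M .$$

Taking $x=\beta M/(2\lambda)$ gives $\bar\Delta\ge\beta^2M/(4\lambda)$. This proves the lower bounds of Theorem 1.

## VI. Achievable Freshness

The matching protocols use standard batching [5]. Consider $m$ nodes of total rate $\lambda'$ on a band of width $b$. Updates generated in consecutive windows of length $w$ form batches. After its window ends, each batch is served in order, first by reservation slots and then by data transmissions.

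The batch service times $S$ below are independent and identically distributed, so the batches form a D/G/1 queue. A packet's delay is at most $w+W+S$. Here the waiting time $W$ is independent of the batch and is stochastically bounded by its stationary version.

We use two facts about this queue, both under $\mathbb ES<w$:

* If $\mathbb ES^3<\infty$, then $\mathbb EW^2<\infty$ [17].
* If $\mathbb Ee^{\theta(S-w)}\le1$ for some $\theta>0$, then $\mathbb P\{W>y\}\le e^{-\theta y}$ [18].

The same schedules work with freshest-only buffers. Each delivered packet lists the updates that it supersedes. Their contributions to later slots are then computed publicly instead of being signalled, and unneeded data transmissions are left idle. Every update ceases to be pending no later than its lossless delivery time. The sum of the nodes' AoII is therefore at most the total age of the packets in the lossless system.

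### A. Contention

Suppose $\lambda'(c+1/C)<b$. Choose $x$ and a Poisson algorithm whose expected number of queries is less than $bx/\lambda'-cx$, and let $w=x/\lambda'$. Use the normalized generation times as labels.

A node signals if it has a packet of the batch in the query, and lists those packets. A successful signal listing several packets is treated as a collision. This reproduces the Poisson algorithm exactly, for every $m$.

Stop that algorithm after $J$ queries and, if necessary, finish with the tree algorithm using fresh bits. By (1) and dominated convergence, $\mathbb ES<w$ for large $J$.

All moments of $S$ are then finite. Indeed, the number of collisions in the tree is at most the sum, over pairs of packets, of one plus the length of their common bit prefix.

Thus the time-average backlog and total age are bounded independently of $m$. Taking $b=1$ and $m=M$ proves part 1 of Theorem 1.

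### B. Polling

Suppose $b'=b-\lambda'c>0$. Give each node one reservation slot per batch, and take $w=2m/b'$. Then $S=(m+cP)/b$, where $P$ is Poisson$(\lambda'w)$, and $\mathbb ES=w-m/b$.

The log moment generating function of $S-w$ is proportional to $m$. The exponential bound on $W$ therefore holds with $\theta$ independent of $m$. As $m\to\infty$, the time-average backlog and total age are at most

$$(2+o(1))\lambda'w\qquad\text{and}\qquad(2+o(1))\lambda'w^2,\tag{6}$$

respectively. Taking $b=1$ and $m=M$ gives $\ell_M^*=O(M)$ when $\lambda c<1$.

With freshest-only buffers, ordinary cyclic polling has cycle length at most $M(1+c)$ at every load. Hence $\bar\Delta_M^*=O(M)$, which completes part 3.

### C. The Critical Load

Let $\lambda=\lambda_c$ and fix $f\in(0,1)$. Poll $\lceil fM\rceil$ nodes, and let the others contend on a band of width

$$1-f+\frac{\lambda f}{2C}.$$

The contending nodes satisfy the condition of Section VI-A with a margin independent of $M$. Their backlog and total age are bounded.

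The polled nodes use the remaining band. For them, $\lambda'\to\lambda f$ and $b'\to\lambda f/(2C)$, so $w\sim4CM/\lambda$. The bounds (6) hold uniformly as these parameters converge. They give

$$\limsup_{M\to\infty}\frac{\ell_M^*}{M}\le\frac{8Cf}{\lambda},\qquad \limsup_{M\to\infty}\frac{\bar\Delta_M^*}{M}\le\frac{32C^2f}{\lambda}.$$

Letting $f\to0$ proves part 2, and completes the proof of Theorem 1. ∎

## VII. Conclusion

For admissible protocols with ternary feedback, the infinite-population model gives the exact load up to which fresh multiple access is scalable. Identities, AoII-dependent rules, piggybacking and dynamic bandwidth allocation cannot move this threshold. Beyond it, a positive fraction of the nodes is backlogged on average.

The constant $\beta$ obtained here is very small near the threshold, and we do not determine the optimal coefficient of $M$ or the exact growth rate at $\lambda_c$. The proof also uses both the return of successful labels and the indistinguishability of collision sizes. Anonymous acknowledgments and finer collision-level feedback are not covered by the threshold characterization.
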